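# A Short Proof of the Bounds on the Masking Breakdown Point of Multivariate Outlier Identifiers

Claude

*Autonomous unpublished manuscript*

Becker and Gather bounded the masking breakdown point of a multivariate outlier identifier by the finite-sample breakdown points of its location and covariance estimators. We obtain both bounds, and their case of equality, from one equivalence with a proof of a few lines: masking breakdown occurs exactly when the outliers can make the location estimate or the largest covariance eigenvalue unbounded. Like the original proof, ours relies on two conventions that connect replaced observations with added outliers. Examples show that neither can simply be dropped. Without them, we prove the lower bound at the sample size where masking breakdown first occurs, and the upper bound for translation equivariant identifiers at a least favorable regular sample.

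KEY WORDS: Breakdown point; Explosion; Masking; Outlier identification.

## 1. INTRODUCTION

A rule for identifying outliers is computed from the data that it is meant to screen. A few bad observations may therefore distort it until arbitrarily remote points go undetected. The smallest proportion of outliers that can do this is called the masking breakdown point. In one dimension the mechanism can be read from a formula.

*Example 1.* Given estimates $m$ of location and $S$ of variance, declare $x$ an outlier if $(x-m)^2/S\ge c$. The undetected points are $m+\sqrt{cS}\,v$ with $|v|<1$, and their absolute values have supremum $|m|+\sqrt{cS}$. Contamination makes this quantity unbounded exactly when it makes $m$ or $S$ unbounded. If $m$ is the arithmetic mean, one outlier is enough.

Davies and Gather (1993) studied the masking breakdown point for univariate data. The main theorem of Becker and Gather (1999, thm. 1) places its multivariate version between the breakdown points of the two estimators. Their lower bound uses an enclosing sphere and an extremal outlier level, their upper bound is proved by contradiction, and a third argument treats a case of equality (their thm. 2). We show that the reasoning of Example 1 works in every dimension and replaces all three arguments.

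The ingredients have precedents. Becker and Gather use that the center of the fitted ellipsoid is never identified, and that a bounded center and bounded axes prevent masking breakdown. They also remark that an exploding covariance estimate causes masking. The size of undetected outliers is the subject of Becker and Gather (2001). For replacement contamination, Dang and Serfling (2010) studied masking breakdown, and Serfling and Wang (2014) and Wang and Serfling (2015, 2018) reduced it to the breakdown of associated statistics, including explosion of location and scatter. We cite these four papers from memory, without having compared their proofs, and we do not claim that principle as new. Costa and Hennig (2026) gave a related result for mixed continuous and ordinal data. Our contribution is the short derivation and an account of the assumptions that the bounds need.

Section 2 contains the definition of an identifier. Section 3 states the results and gives two counterexamples. All proofs are in the Appendix, and they use no outside results.

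## 2. MULTIVARIATE OUTLIER IDENTIFIERS

We work in the setting of Becker and Gather (1999). The model is $\mathrm N(\boldsymbol\mu,\boldsymbol\Sigma)$ on $\mathbb R^p$, with $\boldsymbol\Sigma$ positive definite. For $0<\beta<1$, a *$\beta$ outlier* is a point of

$$\mathrm{out}(\beta):=\{\mathbf x:(\mathbf x-\boldsymbol\mu)^T\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu)>\chi^2_{p;1-\beta}\}.$$

An *outlier identifier* assigns to a sample the region

$$\mathrm{OR}:=\{\mathbf x:(\mathbf x-\mathbf m)^T\mathbf S^{-1}(\mathbf x-\mathbf m)\ge c\}.$$

The vector $\mathbf m$ and the symmetric positive definite matrix $\mathbf S$ are computed from the sample. We write $\lambda_1(\mathbf S)$ and $\lambda_p(\mathbf S)$ for the largest and smallest eigenvalues. The constant $c$ depends on the sample only through its size. It is chosen so that, with a prescribed probability $1-\alpha>0$, no point of a normal sample is identified. This forces $c>0$, and we use nothing else about the normalization.

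The identifier is *affine equivariant* if transforming the sample by a nonsingular affine map transforms OR by the same map. It is *translation equivariant* if this holds for translations.

## 3. RELATIONS BETWEEN MASKING AND BREAKDOWN OF THE ESTIMATORS

Fix $\delta\in(0,1)$ and a sample $\underline x$ of $n$ regular observations. Adding $j$ outliers means passing to a sample $(\underline x,\underline z)$ with $\underline z\in\mathrm{out}(\delta)^j$. Put

$$\beta^M(j):=\inf\{\beta:\ \mathrm{out}(\beta)\not\subseteq\mathrm{OR}(\underline x,\underline z)\text{ for some }\underline z\in\mathrm{out}(\delta)^j\}$$

and

$$k^M:=\min\{j:\beta^M(j)=0\},\qquad \varepsilon^M:=\frac{k^M}{n+k^M}.$$

Then $\varepsilon^M$ is the *masking breakdown point*. We set it equal to 1 if no such $j$ exists.

The *finite-sample breakdown points* of the estimators are defined by replacement (Donoho and Huber 1983; Lopuhaä and Rousseeuw 1991). In a regular sample of size $N$, let $k_1$ be the least number of points whose replacement by arbitrary vectors can make $\|\mathbf m\|$ arbitrarily large. Let $k_2$ be the corresponding number for $\lambda_1(\mathbf S)+1/\lambda_p(\mathbf S)$. The breakdown points are $k_1/N$ and $k_2/N$. Following Becker and Gather, we assume that they depend on the regular sample only through $N$. Write

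$$k:=\min\{k_1,k_2\},\qquad K:=\max\{k_1,k_2\}.$$

For affine equivariant identifiers with $K<N/2$, their main theorem asserts that

$$\frac kN\le\varepsilon^M\le\frac KN. \tag{1}$$

The middle term of (1) concerns added $\delta$ outliers, whereas the outer terms concern arbitrary replacements, so the two must be connected. Say that $j$ outliers *break down* $\mathbf m$ if $\|\mathbf m(\underline x,\underline z)\|$ is unbounded over $\underline z\in\mathrm{out}(\delta)^j$. Likewise, they *break down* $\mathbf S$ if $\lambda_1(\mathbf S)+1/\lambda_p(\mathbf S)$ is unbounded, and they *explode* $\mathbf S$ if $\lambda_1(\mathbf S)$ is unbounded. The original proof interprets the breakdown points according to two conventions:

- **(A)** If $j/(n+j)<k/N$, then $j$ outliers break down neither $\mathbf m$ nor $\mathbf S$.
- **(B)** If $N-n\ge k_1$, then $N-n$ outliers break down $\mathbf m$.

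Becker and Gather do not list these as hypotheses, but they use both. Convention (A), with $N=n+k$, is the first step in their proof of the lower bound. Convention (B), with $N=n+K$, is the last step in their proof of the upper bound. With $N=n+k_1$, it is used again for their Theorem 2. Examples 2 and 3 show that (1) can fail without these conventions.

**Theorem 1.** Let OR be an outlier identifier, not necessarily equivariant.

(i) For every $j$, we have $\beta^M(j)=0$ if and only if $j$ outliers break down $\mathbf m$ or explode $\mathbf S$.

(ii) Under (A), $\varepsilon^M\ge k/N$.

(iii) Under (B), $\varepsilon^M\le K/N$ if $N=n+K$, and $\varepsilon^M\le k_1/N$ if $N=n+k_1$.

Parts (ii) and (iii) give the bounds (1) in every case covered by the original proof, without the requirements of equivariance and $K<N/2$. For $k_1\le k_2$ and $N=n+k_1$, they combine to give $\varepsilon^M=k_1/N$, which includes Theorem 2 of Becker and Gather.

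Part (i) needs neither convention and determines $k^M$ exactly. In particular, $k^M$ does not depend on the critical values $c$, and a vanishing smallest eigenvalue does not by itself cause masking breakdown.

The rest of this section is not needed for Theorem 1. It concerns what holds when (A) and (B) are not assumed. From here on, $n\ge p+1$, and a *regular sample* means a sample in general position, that is, one with at most $p$ points on any hyperplane. Normal samples have this property with probability 1. We call $\underline x$ *least favorable* if it minimizes $k^M$ among regular samples of size $n$. We write $k_1(N)$ when the sample size matters.

**Theorem 2.** Suppose that $k^M<\infty$.

(i) If $N=n+k^M$, then $\varepsilon^M\ge k/N$.

(ii) Let OR be translation equivariant and $\underline x$ least favorable. If $N=n+K$, then $\varepsilon^M\le K/N$. If $N=n+k^M$ and $k_1(N-1)\le k_1(N)$, then $\varepsilon^M\le k_1/N\le K/N$.

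Suppose, for instance, that OR is translation equivariant, that $k_1(N)$ is nondecreasing, and that $k^M$ is finite and, like $k_1$ and $k_2$, does not depend on the particular regular sample. Then both bounds in (1) hold at $N=n+k^M$, with no appeal to (A) or (B).

In the following examples $p=1$, the estimators are affine equivariant, and $k_1=k_2=2<N/2$ for every regular sample of size $N$.

*Example 2 (The lower bound can fail without (A)).* Delete the $\lfloor N/10\rfloor$ smallest and the $\lfloor N/10\rfloor$ largest of $N$ observations, and let $m$ and $S$ be the mean and variance of the rest. Take $n=8$ and $N=10$.

After one replacement, the untrimmed values lie in the original range and include at least seven original points. Hence $m$, $S$, and $1/S$ stay bounded. Two replacements tending to $+\infty$ make $m$ and $S$ unbounded. Thus $k_1=k_2=2$ and $N=n+k$. At sample size 9, however, nothing is trimmed, and one added outlier breaks down $m$. By Theorem 1(i),

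$$\varepsilon^M=\frac19<\frac2{10}=\frac kN.$$

*Example 3 (The upper bound can fail without (B)).* For a sample of size $N\ge7$, call the observations of ranks $3,\ldots,N-2$ its core. Let $m$ and $S$ be the mean and variance of the core if the core has no ties, and of the whole sample otherwise.

Replace one point of a regular sample. If the new value lies outside the original range, it creates no tie and is trimmed. So in every case the values used lie in the original range and include at least two original points, and neither estimator breaks down. Now replace two points, one by a copy of the third smallest retained point and the other by $t\to\infty$. The core has a tie, so both $m$ and $S$ are unbounded. Thus $k_1=k_2=2$ for every $N\ge7$.

Let $n\ge7$ and suppose that $\underline x$ contains no $\delta$ outlier, an event of probability $(1-\delta)^n>0$. One or two added $\delta$ outliers lie outside the range of $\underline x$. The core then consists of distinct regular points, so $m$ and $S$ stay bounded. By Theorem 1(i), $k^M\ge3$, and therefore

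$$\varepsilon^M\ge\frac3{n+3}>\frac2n\ge\frac KN\qquad\text{for every }N\ge n.$$

In summary, masking breakdown is the same as location breakdown or covariance explosion under the same contamination. Further assumptions enter only when it is compared with breakdown under a different kind of contamination.

## APPENDIX: PROOFS

### Proof of Theorem 1

Fix $j$, and hence $c>0$. The points that go unidentified for some choice of the $j$ outliers form the set

$$U=\{\mathbf m+(c\mathbf S)^{1/2}\mathbf v:\ \underline z\in\mathrm{out}(\delta)^j,\ \|\mathbf v\|<1\},$$

where $\mathbf m$ and $\mathbf S$ are evaluated at $(\underline x,\underline z)$. By definition, $\beta^M(j)=0$ means that $U$ meets $\mathrm{out}(\beta)$ for arbitrarily small $\beta$. Since $\chi^2_{p;1-\beta}\to\infty$ as $\beta\to0$, this is equivalent to $U$ being unbounded. Because $\mathbf v=\mathbf 0$ is allowed, $U$ is bounded if and only if both summands are bounded. As $\sup_{\|\mathbf v\|<1}\|(c\mathbf S)^{1/2}\mathbf v\|=\sqrt{c\lambda_1(\mathbf S)}$, this proves (i).

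By (i), convention (A) excludes $k^M/(n+k^M)<k/N$, which is (ii). Likewise, (B) gives $k^M\le N-n$ when $N-n$ equals $K$ or $k_1$. Then $\varepsilon^M\le(N-n)/N$, which is (iii). ∎

### Proof of Theorem 2

(i) Extend $\underline x$ to a regular sample of size $N=n+k^M$. Every sample $(\underline x,\underline z)$ with $k^M$ outliers arises from it by $k^M$ replacements. By Theorem 1(i), $\|\mathbf m\|$ or $\lambda_1(\mathbf S)$ is unbounded on these samples. Hence $k\le k^M$, and we divide by $N$.

(ii) We show that

$$k_1(n+j)\le j\quad\Longrightarrow\quad k^M\le j. \tag{A.1}$$

Assume the left side and take a regular sample of size $n+j$. Replacing $j$ of its points includes replacing fewer, and there are only finitely many ways to retain $n$ points. So there is a regular sample $\underline w$ of size $n$ such that $\mathbf m(\underline w,\underline y)$ is unbounded over $\underline y\in(\mathbb R^p)^j$.

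The set $B=\mathbb R^p\setminus\mathrm{out}(\delta)$ is bounded, so it has $j+1$ pairwise disjoint translates $B-\mathbf b_0,\ldots,B-\mathbf b_j$. Any $j$ points miss at least one of these. Therefore the sets

$$Y_i=\{\underline y:\ \underline y+\mathbf b_i\in\mathrm{out}(\delta)^j\},\qquad i=0,\ldots,j,$$

cover $(\mathbb R^p)^j$, where $\mathbf b_i$ is added to each point of $\underline y$. It follows that $\mathbf m(\underline w,\cdot)$ is unbounded on some $Y_i$.

As the center of the ellipsoid $\mathbb R^p\setminus\mathrm{OR}$, the estimator $\mathbf m$ inherits translation equivariance:

$$\mathbf m(\underline w+\mathbf b_i,\underline y+\mathbf b_i)=\mathbf m(\underline w,\underline y)+\mathbf b_i.$$

Thus $j$ outliers break down $\mathbf m$ at the regular sample $\underline w+\mathbf b_i$. Since $\underline x$ is least favorable, Theorem 1(i) yields (A.1).

If $N=n+K$, apply (A.1) with $j=K$. This gives $k^M\le K$, and so $\varepsilon^M\le K/N$. If $N=n+k^M$, apply the contrapositive of (A.1) with $j=k^M-1$. This gives $k^M\le k_1(N-1)\le k_1(N)$, and so $\varepsilon^M\le k_1/N$. ∎
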